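# A reflection proof of the linear Γ-minimax bound for mixture normal priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate normal mean is estimated with squared error loss. The prior is a mixture of $\mathcal N_p(0,\tau I)$ laws, and the distribution of $\tau$ ranges over a family $\mathcal G$ with $0<\sup_{\mathcal G}E\tau<\infty$. Vidakovic and DasGupta (1991) proved that the ratio of the linear Γ-minimax risk to the Γ-minimax risk is at most $\sup_{\mathcal G}\frac{E\tau}{1+E\tau}\big/\sup_{\mathcal G}E\frac{\tau}{1+\tau}$. We prove this theorem, under the same hypotheses, from one reflection of the plane and the triangle inequality. No density, posterior distribution, Bayes rule or Fisher information enters. The argument also applies when the standardized signal and the noise are jointly spherically symmetric with identity covariance.

**Key Words:** Γ-minimax, scale mixture of normals, linear rule, reflection.

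**AMS subject classification:** 62C20.

## 1 Introduction

When the prior is known only to lie in a class Γ, a natural rule to use is one whose largest Bayes risk over Γ is as small as possible (Berger (1985)). Such rules are usually hard to find, so one asks how much is lost by using only linear rules. Donoho, Liu and MacGibbon (1990) studied this question for a bounded normal mean. Vidakovic and DasGupta (1991) studied it for the model

$$
X\mid\theta\sim\mathcal N_p(\theta,I),\qquad \theta\mid\tau\sim\mathcal N_p(0,\tau I),\qquad \tau\sim G. \tag{1}
$$

Here $p\ge1$, and $G$ belongs to a family $\mathcal G$ of distributions on $[0,\infty)$ such that

$$
0<t_0:=\sup_{G\in\mathcal G}E\tau<\infty. \tag{2}
$$

The class Γ consists of the resulting priors for $\theta$. Write $|\cdot|$ for the Euclidean norm, and $r(G,\delta)=E|\delta(X)-\theta|^2$ for the Bayes risk of a rule $\delta$. Let $\mathcal D$ be the set of all measurable rules and $\mathcal D_L$ the set of linear ones, and put

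$$
r_\Gamma=\inf_{\delta\in\mathcal D}\sup_{G\in\mathcal G}r(G,\delta),\qquad
r_L=\inf_{\delta\in\mathcal D_L}\sup_{G\in\mathcal G}r(G,\delta),\qquad
\rho=\frac{r_L}{r_\Gamma}.
$$

The main theorem of Vidakovic and DasGupta is a bound on $\rho$ that is free of $p$. They bound $r_\Gamma$ by means of Brown's identity and a convexity inequality for Fisher information, and they find $r_L$ by matrix differentiation.

The shortest earlier route known to us is the oracle argument of estimation theory. Guo, Wu, Shamai and Verdú (2011, Propositions 10, 11 and 15) give its ingredients in the scalar case, and Flåm, Chatterjee, Kansanen and Ekman (2011, Section IV) give it for finite normal mixtures. Applied to (1), it bounds $r_\Gamma$ in three steps:

1. revealing $\tau$ to the statistician cannot raise the Bayes risk;
2. the posterior mean is optimal in the informed problem;
3. the normal posterior is computed, and its variance is averaged.

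A separate calculation then gives the risk of a linear rule.

The proof below keeps only this last calculation, and uses it for both bounds. The three steps are replaced by a single observation: a reflection produces a second parameter $\theta'$ that has the same joint law with the *same* $X$. No estimate can be close to both $\theta$ and $\theta'$. The oracle argument is already short, so the saving over it lies mainly in prerequisites. We solve no estimation problem, and we use nothing about the normal law except its second moments and its orthogonal invariance.

The ideas behind this argument are classical. Playing two indistinguishable parameters against each other is the two-point method (Le Cam (1973)). The optimality of the center of a symmetric posterior goes back at least to Sherman (1958). The connection between orthogonal invariance and linear regression is also well known (Eaton (1986)). We have not seen these ideas used to prove the present theorem.

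## 2 Preliminaries

Let $U$ and $V$ be $\mathcal N_p(0,I)$ vectors, with $U,V,\tau$ independent. Model (1) is realized by

$$
\theta=\sqrt\tau\,U,\qquad X=\sqrt\tau\,U+V.
$$

Put $s(t)=t/(1+t)$, and write $\|Y\|=(E|Y|^2)^{1/2}$ for a random vector $Y$.

### 2.1 A Second Moment

Let $a\in[0,1]$ be a constant or a function of $\tau$. Since $aX-\theta=aV-(1-a)\sqrt\tau\,U$,

$$
\|aX-\theta\|^2=p\,E\big[a^2+(1-a)^2\tau\big]. \tag{3}
$$

We also note that

$$
a^2+(1-a)^2t=\frac{t^2+t}{(1+t)^2}=s(t)\qquad\text{when } a=s(t). \tag{4}
$$

### 2.2 A Reflection

**Lemma 2.1** *The pair $(\theta',X)$, where $\theta'=2s(\tau)X-\theta$, has the same law as $(\theta,X)$.*

**Proof:** The coordinate $X_i$ is the inner product of $(U_i,V_i)$ with $(\sqrt\tau,1)$. For each $i$, reflect $(U_i,V_i)$ in the line spanned by this vector:

$$
(U_i',V_i')=\frac{2X_i}{1+\tau}\,(\sqrt\tau,1)-(U_i,V_i).
$$

For every value of $\tau$ this map is orthogonal, so $(\tau,U',V')$ has the law of $(\tau,U,V)$. Finally, $\sqrt\tau\,U'=\theta'$ and $\sqrt\tau\,U'+V'=X$. □

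## 3 Main Result

**Theorem 3.1** (Vidakovic and DasGupta) *In model (1), with squared error loss and any family $\mathcal G$ satisfying (2),*

$$
\rho\le\rho^\star:=\frac{\sup_{G\in\mathcal G}\frac{E\tau}{1+E\tau}}{\sup_{G\in\mathcal G}E\frac{\tau}{1+\tau}}.
$$

**Proof:** (a) *Bound on $r_\Gamma$.* Fix $G$ and $\delta$. By Lemma 2.1, both $\theta$ and $\theta'$ lie at distance $\sqrt{r(G,\delta)}$ from $\delta(X)$ in the norm $\|\cdot\|$. By (3), (4) and the triangle inequality,

$$
\sqrt{p\,Es(\tau)}=\|s(\tau)X-\theta\|=\tfrac12\|\theta'-\theta\|\le\sqrt{r(G,\delta)}. \tag{5}
$$

Hence $r_\Gamma\ge p\sup_{\mathcal G}Es(\tau)$, which is positive by (2).

(b) *Bound on $r_L$.* Take the constant $a=s(t_0)$. By (3) and (4), for every $G\in\mathcal G$ the rule $aX$ has risk at most $p\,[a^2+(1-a)^2t_0]=p\,s(t_0)$. Since $s$ is increasing and continuous, $r_L\le p\,s(t_0)=p\sup_{\mathcal G}s(E\tau)$.

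Dividing the two bounds gives the theorem. □

The proof is now complete, and nothing below is needed for it.

**Remark 3.1:** Vidakovic and DasGupta also find $r_L$ exactly. This too follows from (5). The rule $AX+b$ has risk

$$
E\tau\cdot\operatorname{tr}(A-I)(A-I)^T+\operatorname{tr}AA^T+|b|^2,
$$

which is unchanged if $G$ is replaced by the point mass at $E\tau$. Inequality (5) applies to this point mass, whether or not it belongs to $\mathcal G$, so the risk is at least $p\,s(E\tau)$. Together with (b), this shows that $r_L=p\,s(t_0)$ and that $s(t_0)X$ is Γ-minimax among linear, and even affine, rules.

**Remark 3.2:** For each $\mathcal G$ satisfying (2), $\rho^\star$ is the best bound that is free of $p$. Indeed, for $p\ge3$ the James–Stein rule $(1-(p-2)/|X|^2)X$ has Bayes risk $2+(p-2)s(t)$ under the prior $\mathcal N_p(0,tI)$, for every $t\ge0$ (Efron and Morris (1973)). Averaging over $G$ gives $r_\Gamma\le2+(p-2)\sup_{\mathcal G}Es(\tau)$. By Remark 3.1 and Theorem 3.1, it follows that $\rho\to\rho^\star$ as $p\to\infty$.

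## 4 Examples

**Example 4.1:** Let $\tau\equiv1$. The reflection then exchanges signal and noise, so that $\theta=U$ and $\theta'=V$. A rule that sees only $U+V$ estimates the two equally well. They lie at distance $\sqrt{2p}$ from each other, so its risk is at least $p/2$. The rule $X/2$ attains this value. Lemma 2.1 is the form this exchange takes when the two variances differ.

**Example 4.2:** Fix $0<\epsilon\le1$ and $T>0$. Let $\tau$ equal $t$ with probability $\epsilon$ and $0$ otherwise, where $t$ ranges over $[0,T]$. Then $t_0=\epsilon T$ and $\sup_{\mathcal G}Es(\tau)=\epsilon T/(1+T)$, so

$$
\rho^\star=\frac{1+T}{1+\epsilon T}\le\frac1\epsilon .
$$

By Remark 3.2, $\rho$ comes arbitrarily close to $1/\epsilon$ for suitably large $T$ and $p$. Thus no absolute constant bounds $\rho$ over all families and all dimensions.

## 5 Generalization

Vidakovic and DasGupta also treat the prior covariance $\tau\Psi$. The reflection handles this case, and it does not need normality.

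Let $(U,V)$ be independent of $\tau$ and spherically symmetric in $\mathbb R^{2p}$, with identity covariance. Let $\Psi$ be positive definite, with eigenvalues $\lambda_1,\dots,\lambda_p$, and put

$$
\theta=\sqrt\tau\,\Psi^{1/2}U,\qquad X=\theta+V. \tag{6}
$$

Risks are defined as before, under this joint law. Outside the normal case, signal and noise are uncorrelated but in general dependent.

**Theorem 5.1** *In model (6), with squared error loss and any family $\mathcal G$ satisfying (2),*

$$
\rho\le\frac{\sum_{i=1}^p s(\lambda_it_0)}{\sup_{G\in\mathcal G}E\sum_{i=1}^p s(\lambda_i\tau)}.
$$

**Proof:** Applying one orthogonal matrix to both $U$ and $V$ preserves their joint law. An orthogonal change of coordinates also preserves the loss and the class $\mathcal D_L$. We may therefore take $\Psi$ to be diagonal. Formula (3) uses only second moments, so it holds in coordinate $i$ with $p$ replaced by $1$ and $\tau$ by $\lambda_i\tau$.

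(a) Reflect $(U_i,V_i)$ in the line spanned by $(\sqrt{\lambda_i\tau},1)$. For each value of $\tau$, these $p$ reflections together form an orthogonal map of $\mathbb R^{2p}$. This map preserves the law of $(U,V)$, fixes $X$, and sends $\theta_i$ to $\theta_i'=2s(\lambda_i\tau)X_i-\theta_i$. As in (5),

$$
r(G,\delta)\ge\tfrac14\|\theta'-\theta\|^2=E\sum_{i=1}^p s(\lambda_i\tau).
$$

(b) By (3) and (4), the linear rule with coordinates $s(\lambda_it_0)X_i$ has risk at most $\sum_i s(\lambda_it_0)$ for every $G\in\mathcal G$. □

Since $\sum_i s(\lambda_it)=p-\operatorname{tr}(I+t\Psi)^{-1}$, the normal case of Theorem 5.1 is the bound (29) of Vidakovic and DasGupta (1991).

## References

[1] BERGER, J. O. (1985). *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer, New York.

[2] DONOHO, D. L., LIU, R. C., AND MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

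[3] EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

[4] EFRON, B. AND MORRIS, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.

[5] FLÅM, J. T., CHATTERJEE, S., KANSANEN, K., AND EKMAN, T. (2011). Minimum mean square error estimation under Gaussian mixture statistics. arXiv:1108.3410.

[6] GUO, D., WU, Y., SHAMAI, S., AND VERDÚ, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57** 2371–2385. Proposition numbers refer to arXiv:1004.3332.

[7] LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[8] SHERMAN, S. (1958). Non-mean-square error criteria. *IRE Trans. Inform. Theory* **4** 125–126.

[9] VIDAKOVIC, B. AND DASGUPTA, A. (1991). Linear versus nonlinear rules for mixture normal priors. *Technical Report* **91-46**, Department of Statistics, Purdue University.
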